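# The Exact Per-Round Regret of Contextual Bandits with Linear Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear contextual bandit reveals one reward per round, but the $d$-dimensional contexts of all $N$ arms. We determine what a learner can guarantee in each single round when the contexts are IID from an unknown distribution. Let $\kappa=\min\{d,\log(2N)\}$. We propose an anytime algorithm whose regret at round $t$ exceeds $\Delta$ with probability at most $Cd\kappa/(t\Delta^2)$, for every $t$ and $\Delta$, where $C$ is an absolute constant. A lower bound matches this for every $t$ and all $\Delta\lesssim\sqrt{\kappa/d}$. It follows that the minimax cumulative regret is $\Theta(\sqrt{d\kappa T})$ for $T\ge d^2$, without the factor $\sqrt{\log T}$ that is unavoidable for merely independent contexts. The same algorithm attains the exact minimax rate under every margin exponent, without knowing the exponent. No eigenvalue condition is needed, and a variant needs no bound on the norms of the contexts or the parameter. We also show that no algorithm attains the simultaneous per-round bound stated for doubly robust Thompson sampling.

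## 1 Introduction

In a clinical trial or a recommender system, each round of a contextual bandit is one person. Cumulative regret measures the total loss to these people. It says little about the risk faced by the person who arrives at round $t$.

Kim, Kim and Paik (2021) address both quantities by treating the bandit as a missing data problem. They impute the unobserved rewards so that the contexts of all arms enter the estimator. Suppose the contexts are independent across rounds and their covariance, averaged over the arms, has minimum eigenvalue at least $\phi^2$. Their Lemma 7 states that, with high probability, the regret is $\tilde O(\phi^{-2}t^{-1/2})$ in all rounds $t$ simultaneously. Summing gives their bound $\tilde O(\phi^{-2}\sqrt T)$.

This raises a basic question: what is the best per-round guarantee that random, fully observed contexts allow? It cannot be the stated one. We show that, under those assumptions, no algorithm keeps its regret below a prescribed vanishing sequence in all rounds with high probability. For IID contexts, the correct guarantee is a polynomial tail:

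$$
\mathbb P\big(regret(t)>\Delta\big)\le \frac{C\,d\kappa}{t\Delta^2},\qquad \kappa:=\min\{d,\log(2N)\}. \tag{1}
$$

Since (1) contains no logarithm of $t$ or $1/\Delta$, it also determines several cumulative rates up to constants.

Our contributions are the following.

- We propose Ranked Context Sampling (`RCS`), which satisfies (1) for all $t$ and $\Delta$ (Theorem 1), and we prove a matching lower bound (Theorem 2).
- We show that the minimax regret with IID contexts is $\Theta(\sqrt{d\kappa T})$. Under margin exponent $\alpha$ it is $\Theta\big((d\kappa)^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}}\big)$ (Corollary 3). Neither rate improves when $\phi^2$ has its largest possible order, $1/d$.
- We prove an elliptical potential bound for IID sets that has no logarithmic factor (Lemma 5).
- We show that the contexts of unchosen arms can replace the usual norm bounds (Theorem 9). For contexts that are independent but not identically distributed, removing those bounds forces linear regret (Proposition 10).

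Proofs not given in the main text are in the appendices.

## 2 Related works

For contexts fixed in advance, Auer (2002) and Chu et al. (2011) obtain regret $O(\sqrt{dT\log^3(NT)})$. We use their device of keeping separate samples for separate accuracy levels. Li, Wang and Zhou (2019) improve the bound to $\sqrt{dT\log T\log N}$, up to iterated logarithms. They also prove a lower bound of this order for $N\le 2^{d/2}$ and large $T$. Deterministic contexts are independent, so that lower bound applies to independent contexts. Adaptively chosen contexts are polynomially harder (Jin, 2026). Bounds free of $\log T$ are known for a fixed arm set (Audibert and Bubeck, 2009; Bubeck et al., 2012; see also arXiv:2612.23457 and arXiv:2612.40460).

For IID contexts, Ruan et al. (2021) and Zanette et al. (2021) learn exploration designs from unlabeled contexts. Yu and Oh (2026) combine elimination with greedy uncertainty sampling. These analyses lose logarithmic factors. Hanna et al. (2023) obtain $O(d\sqrt{T\log T})$, and the regression reduction of Simchi-Levi and Xu (2022) pays a factor $\sqrt N$. Within the missing data approach, Kim, Paik and Oh (2023) state $O(\sqrt{dT\log T})$ under an eigenvalue condition and after a burn-in, and Kim (2025) states $\tilde O(d\sqrt T)$ without that condition. To our knowledge, no earlier upper and lower bounds for an unknown context distribution match up to a constant jointly in $d$, $N$ and $T$.

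Per-round guarantees have mostly been studied without contexts. Auer, Cesa-Bianchi and Fischer (2002) bound the error probability of $\epsilon$-greedy by $O(1/t)$, given a lower bound on the gap. Liu et al. (2024) prove simultaneous per-round bounds for fixed arm sets. Uniform-PAC bounds (He et al., 2021) count the rounds with regret above $\Delta$ but do not control a given round.

Logarithmic regret under a margin condition relies on eigenvalue conditions for the *optimal* arms (Goldenshluger and Zeevi, 2013; Lee et al., 2025). Corollary 3 shows that a condition averaged over all arms cannot replace them. Its exponent parallels the one for classification without a strong density condition (Audibert and Tsybakov, 2007).

## 3 Proposed estimator and algorithm

### 3.1 Settings and assumptions

Let $d,N\ge2$. At round $t$ the learner sees a *menu* $\mathbf X(t)=(X_1(t),\dots,X_N(t))$ of vectors in $\mathbb R^d$. It chooses $a_t\in[N]$ and observes $Y_{a_t}(t)$, where $Y_i(t)=X_i(t)^\top\beta+\eta_i(t)$. For a menu $\mathbf x$, put $\Delta_i(\mathbf x)=\max_j(x_j-x_i)^\top\beta$. Define

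$$regret(t)=\Delta_{a_t}(\mathbf X(t)),\qquad R(T)=\sum_{t=1}^T regret(t).$$

Let $\mathrm{gap}(t)$ be the smallest positive $\Delta_i(\mathbf X(t))$, or $\infty$ if there is none.

**Assumption 1. Bounded norms.** $\|X_i(t)\|_2\le1$ and $\|\beta\|_2\le1$.

**Assumption 2. Sub-Gaussian errors.** $\mathbb E[e^{\lambda\eta_i(t)}\mid\mathbf X(t)]\le e^{\lambda^2/2}$ for all $i$ and all $\lambda\in\mathbb R$.

**Assumption 3. IID rounds.** The pairs $(\mathbf X(t),\eta(t))$ are IID across $t$.

The arms of one menu may depend on each other arbitrarily. Section 4.4 weakens Assumption 1 to the following.

**Assumption 1′. Bounded means.** $|X_i(t)^\top\beta|\le1$.

The eigenvalue condition of Kim et al. (2021) appears only in our negative results:

$$
\lambda_{\min}\Big(\mathbb E\Big[\frac1N\sum_{i=1}^NX_i(t)X_i(t)^\top\Big]\Big)\ge\phi^2. \tag{2}
$$

For a finite set $S\subset\mathbb R^d$ and $W\succ0$, the *score* is $s(S,W)=\max_{x\in S}x^\top W^{-1}x$. For $A\subseteq[N]$, write $\mathbf x_A=\{x_i:i\in A\}$.

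### 3.2 Menu-dependent averaging estimator

Epoch $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$. For each level $\ell\ge1$, set

$$
h_\ell=2\cdot8^{1-\ell},\qquad \tau_\ell=2^{-20}h_\ell^2/\kappa,
$$

and let $m_\ell$ be the least power of two that is at least $2^{20}d/\tau_\ell$. Then $m_{\ell+1}=64m_\ell$ and $m_\ell\le2^{41}d\kappa/h_\ell^2$.

Level $\ell$ is *active* in epoch $k$ if $2^k\ge2m_\ell$. An active level collects a set $\Psi_{\ell,k}$ of rounds. At the end of the epoch it stores

$$
W_{\ell,k}=I+\sum_{t\in\Psi_{\ell,k}}X_{a_t}(t)X_{a_t}(t)^\top,\qquad
\widehat\beta_{\ell,k}=W_{\ell,k}^{-1}\sum_{t\in\Psi_{\ell,k}}X_{a_t}(t)Y_{a_t}(t). \tag{3}
$$

In epoch $k$, a menu $\mathbf x$ is processed by the following *epoch-$k$ rule*. Start with $B_1=E_1=[N]$. Given $B_\ell$, average those earlier estimators that are precise on it:

$$
J_\ell=\{j<k:\ \ell\text{ is active in epoch }j,\ s(\mathbf x_{B_\ell},W_{\ell,j})\le\tau_\ell\},\qquad
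\bar\beta_\ell=\frac1{|J_\ell|}\sum_{j\in J_\ell}\widehat\beta_{\ell,j}.
$$

Set $\bar\beta_\ell=0$ if $J_\ell$ is empty. With $\widehat\Delta_{\ell,i}=\max_{i'\in B_\ell}(x_{i'}-x_i)^\top\bar\beta_\ell$, define

$$
B_{\ell+1}=\{i\in B_\ell:\widehat\Delta_{\ell,i}\le\tfrac34h_{\ell+1}\},\qquad
E_{\ell+1}=\{i\in B_\ell:\widehat\Delta_{\ell,i}\le\tfrac54h_{\ell+1}\}. \tag{4}
$$

The sets $E_1\supseteq B_1\supseteq E_2\supseteq B_2\supseteq\cdots$ are nonempty and stop changing after the last active level. Call their limit $B_\infty$.

Level $\ell$ makes decisions on $B_\ell$ but explores the larger set $E_\ell$. Its old samples therefore remain useful when $B_\ell$ changes between epochs.

### 3.3 Algorithm

Each level may take at most $m_\ell$ samples per epoch, so it must spend them on the most informative menus. It finds these by ranking menus against each other, which uses the contexts of unchosen arms but not their rewards. The ranking is the secretary rule (Dynkin, 1963). The choice within a menu is the greedy design step of Wynn (1970).

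**Algorithm 1: Ranked Context Sampling (`RCS`).** In each epoch $k=0,1,\dots$:

1. Each active level $\ell$ sets its working matrix to $W_\ell=I$. It cuts the epoch into $m_\ell$ consecutive blocks of $2b_{\ell,k}$ rounds, where $b_{\ell,k}=2^k/(2m_\ell)$.
2. In each round $t$:
   - Apply the epoch-$k$ rule to $\mathbf X(t)$, and draw $U(t)$ uniformly from $[0,1]$.
   - Each active level gives the round the key $\big(s(\mathbf X(t)_{E_\ell},W_\ell),\,U(t)\big)$. Keys are ordered lexicographically.
   - A level *requests* $t$ if $t$ is the first round in the second half of its current block whose key exceeds all keys in the first half.
   - If there is a request, *grant* $t$ to the smallest requesting level $\ell$. Add $t$ to $\Psi_{\ell,k}$ and play the arm $i\in E_\ell$ maximizing $X_i(t)^\top W_\ell^{-1}X_i(t)$, with ties broken by index.
   - If there is no request, play any arm in $B_\infty$.
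   - When a block of level $\ell$ ends, add to $W_\ell$ the outer product of the context played in the round granted to $\ell$ in that block, if there is one.
3. Store (3) for each active level.

The algorithm needs only $d$ and $N$. It uses $O(Nd^2\log^2(2t))$ arithmetic operations in round $t$.

## 4 Theoretical results

Section 4.1 states the per-round bound, the lower bound and their consequences. Section 4.2 reduces a large regret to two events, and Section 4.3 bounds their probabilities. Section 4.4 removes the norm bounds. Section 4.5 shows that two natural strengthenings are impossible.

### 4.1 The exact regret rates

**Theorem 1.** *Under Assumptions 1–3, there is an absolute constant $C$ such that `RCS` satisfies, for all $t\ge1$ and $\Delta>0$,*

$$\mathbb P\big(regret(t)>\Delta\big)\le\frac{Cd\kappa}{t\Delta^2}.$$

**Theorem 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $T\ge1$,*

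$$0<\Delta\le c\sqrt{\kappa/d},\qquad 0<q\le\min\Big\{\frac12,\frac{c\,d\kappa}{T\Delta^2}\Big\}.$$

*For every algorithm, there are instances satisfying Assumptions 1–3 as follows.*

*(a) On one instance, $\mathbb P(regret(T)>\Delta)\ge q/6$.*

*(b) On another, $\mathbb E R(T)\ge q\Delta T/6$. This instance satisfies (2) with $\phi^2=1/(8d)$, has $\mathrm{gap}(t)>\Delta$ almost surely, and has $\mathbb P(\mathrm{gap}(t)<1/2)\le q$.*

*If Assumption 1 is replaced by Assumption 1′, the condition on $\Delta$ can be weakened to $\Delta\le c$.*

By part (a), the minimax value of $\mathbb P(regret(t)>\Delta)$ has order $\min\{1,d\kappa/(t\Delta^2)\}$ in the stated range. The lower bound covers algorithms designed for a single pair $(t,\Delta)$, which may explore freely in all earlier rounds. `RCS` matches it for all such pairs at once.

We say that an instance has *margin exponent* $\alpha\ge0$ if $\mathbb P(\mathrm{gap}(t)\le h)\le(2h)^\alpha$ for all $h>0$. Every instance has margin exponent $0$.

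**Corollary 3.** *Let $\alpha\ge0$ and $T\ge d^2(d/\kappa)^{\alpha/2}$. Over instances with margin exponent $\alpha$ that satisfy Assumptions 1–3,*

$$
\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E R(T)\ \asymp\ (d\kappa)^{\frac{1+\alpha}{2+\alpha}}\,T^{\frac1{2+\alpha}},
$$

*with constants depending only on $\alpha$. In particular, the minimax regret without a margin condition is $\Theta(\sqrt{d\kappa T})$ for $T\ge d^2$. `RCS` attains the upper bound for all $\alpha$ and $T$. The rates are unchanged if (2) is imposed with $\phi^2=1/(8d)$.*

*Proof.* A regret in $(0,h]$ requires $\mathrm{gap}(t)\le h$. Integrating Theorem 1 above $h$ gives

$$
\mathbb E\,regret(t)\le h\,\mathbb P(\mathrm{gap}(t)\le h)+\frac{2Cd\kappa}{th}. \tag{5}
$$

Take $2h=(d\kappa/t)^{1/(2+\alpha)}$ and sum over $t$ to get the upper bound.

For the lower bound, apply Theorem 2(b) with $\Delta=c(d\kappa/T)^{1/(2+\alpha)}$ and $q=\Delta^\alpha/2$. These values meet its conditions. The probability $\mathbb P(\mathrm{gap}(t)\le h)$ is zero for $h\le\Delta$ and at most $q$ for $h<1/2$, so the instance has margin exponent $\alpha$. ∎

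If $\mathrm{gap}(t)\ge\Delta$ almost surely, (5) also gives

$$\mathbb E R(T)=O\Big(\frac{d\kappa}{\Delta}\log\Big(e+\frac{T\Delta^2}{d\kappa}\Big)\Big).$$

Theorem 2(b) shows that the factor $d\kappa/\Delta$ is necessary. For exponentially many arms, this is the factor $d^2/\Delta$ in the upper bound of Dani et al. (2008).

### 4.2 Accurate levels and a regret decomposition

Fix a menu $\mathbf x$ and an epoch. Call level $\ell$ *accurate* if

$$\max_{i\in B_\ell}|x_i^\top(\bar\beta_\ell-\beta)|\le h_{\ell+1}/8.$$

Let $G_1=[N]$ and $G_\ell=\{i:\Delta_i(\mathbf x)\le h_\ell\}$ for $\ell\ge2$. Unlike $B_\ell$ and $E_\ell$, these sets do not depend on the epoch.

**Lemma 4.** *If levels $1,\dots,\ell$ are accurate, then*

$$\{i:\Delta_i\le\tfrac12h_{\ell+1}\}\subseteq B_{\ell+1}\subseteq G_{\ell+1}\subseteq E_{\ell+1}\subseteq\{i:\Delta_i\le\tfrac32h_{\ell+1}\}.$$

*Proof.* We have $G_{\ell+1}\subseteq B_\ell$. This is trivial for $\ell=1$, and otherwise follows by induction from $h_{\ell+1}\le h_\ell/2$. In particular, $B_\ell$ contains an optimal arm. Accuracy then gives $|\widehat\Delta_{\ell,i}-\Delta_i|\le h_{\ell+1}/4$ on $B_\ell$, and the inclusions follow from (4). ∎

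If no level up to $\ell$ requests round $t$, the arm played lies in $E_{\ell+1}$. Therefore

$$
\{regret(t)>\tfrac32h_{\ell+1}\}\subseteq\{\text{a level}\le\ell\text{ requests }t\}\cup\{\text{a level}\le\ell\text{ is inaccurate for }\mathbf X(t)\}. \tag{6}
$$

### 4.3 Bounds for the two events

The usual elliptical potential argument (Abbasi-Yadkori et al., 2011) compares the final Gram matrix with the initial one, which costs a logarithm. For IID sets we can compare it with a recent matrix instead. Scores only decrease, so few sets can have crossed a given threshold recently.

**Lemma 5.** (A potential bound without logarithms.) *Let $S_1,\dots,S_m$ be IID nonempty finite subsets of $\mathbb R^d$, adapted to a filtration $(\mathcal F_i)$, with $S_i$ independent of $\mathcal F_{i-1}$. Let $0\prec V_0\preceq V_1\preceq\dots\preceq V_m$ be adapted. Call step $i$ greedy if $V_i\succeq V_{i-1}+x_ix_i^\top$ for some $x_i\in S_i$ attaining $s(S_i,V_{i-1})$. Then, for $\tau\in(0,1)$,*

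$$\mathbb E\,\#\{i:\ i\text{ is greedy and }\tau<s(S_i,V_{i-1})\le1\}\le28\sqrt{md/\tau}.$$

The lemma allows any choice of which steps are greedy. We need this because a level can lose its requests to coarser levels.

From now on, $\mathbf X$ is a test menu with the law of $\mathbf X(1)$, independent of the whole run. Put $\epsilon_{\ell,k}=m_\ell2^{-k}$, so that $1/b_{\ell,k}=2\epsilon_{\ell,k}$. For an active level, define the event

$$
D_{\ell,k}=\Big\{\mathbb P_{\mathbf X}\big(s(\mathbf X_{E_\ell},W_{\ell,k})>\tau_\ell\big)\le2\epsilon_{\ell,k}\Big\}.
$$

Here $E_\ell$ is computed for $\mathbf X$ by the epoch-$k$ rule, and the probability is over $\mathbf X$ alone.

**Lemma 6.** (Coverage in one epoch.) *Conditionally on the history before epoch $k$, the event $D_{\ell,k}$ fails with probability at most $0.24$.*

**Lemma 7.** (Estimation error.) *Let $M_{\ell,k}$ be the number of epochs $j<k$ in which level $\ell$ is active and $s(\mathbf X_{G_\ell},W_{\ell,j})\le\tau_\ell$. Under the epoch-$k$ rule,*

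$$\mathbb P(\ell\text{ is the first inaccurate level for }\mathbf X)\le\mathbb E\,e^{-6M_{\ell,k}}.$$

One epoch thus gives only constant confidence. A rare menu has been covered in few epochs, but it seldom appears. A common menu has been covered in many, so its averaged estimator is reliable. The next lemma combines these two effects.

**Lemma 8.** *Under the epoch-$k$ rule, the probability that some level up to $\ell$ is inaccurate for $\mathbf X$ is at most $9\epsilon_{\ell,k}$.*

*Proof of Theorem 1.* The regret is at most $2$, so assume $\Delta<2$. Let $t$ lie in epoch $k$, and let $\ell\ge1$ be smallest with $\frac32h_{\ell+1}\le\Delta$. Then $\frac32h_\ell>\Delta$.

Given the history before a block, its keys are IID and almost surely distinct. So an active level $\ell'$ requests $t$ with probability at most $1/(b_{\ell',k}+1)\le2\epsilon_{\ell',k}$. The sum over $\ell'\le\ell$ is at most $3\epsilon_{\ell,k}$.

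The menu $\mathbf X(t)$ is independent of the epoch-$k$ rule, so Lemma 8 applies to it. By (6),

$$
\mathbb P(regret(t)>\Delta)\le12\epsilon_{\ell,k}\le\frac{24m_\ell}{t}. \tag{7}
$$

Finally, $m_\ell\le2^{41}d\kappa/h_\ell^2\le2^{43}d\kappa/\Delta^2$. ∎

### 4.4 Replacing norm bounds by unchosen contexts

Assumption 1 is used to bound the regret and to justify the regularizer $I$ in (3). A regularizer can instead be learned from the contexts.

Let $\Sigma_k$ be the D-optimal design matrix of *all* contexts seen before epoch $k$, chosen or not. That is, $\Sigma_k$ maximizes the determinant, on the span of those contexts, among convex combinations of their outer products. Call a menu *$k$-regular* if each of its contexts $x$ lies in that span and satisfies $x^\top\Sigma_k^{-1}x\le5d$. Inverses are taken on the span.

Modify `RCS` in three ways.

1. In epoch $k$, use $\Sigma_k$ in place of $I$. When computing keys, working matrices and (3), treat the contexts of a menu that is not $k$-regular as zero.
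2. Include $j$ in $J_\ell$ only if the current menu is $j$-regular.
3. Use $h_\ell=h_1 8^{1-\ell}$ with $h_1=2\min\{1,\sqrt{\kappa/\log(2d)}\}$.

**Theorem 9.** *Under Assumptions 1′, 2 and 3, the modified algorithm satisfies, for all $t\ge1$ and $\Delta>0$,*

$$\mathbb P(regret(t)>\Delta)\le\frac{Cd}{t}\Big(\frac{\kappa}{\Delta^2}+\log(2d)\Big),$$

*where $C$ is an absolute constant. The minimax regret under these assumptions is $\Theta(\min\{T,\sqrt{d\kappa T}\})$ for all $T\ge d\log^4(2d)$.*

### 4.5 What cannot be improved

**Proposition 10.** *Let $d=N=2$, with standard Gaussian errors.*

*(a) For every sequence $r_t\to0$ there is a horizon $T$ with the following property. For every algorithm, some instance satisfying Assumptions 1–3 and (2) with $\phi^2=1/4$ has*

$$\mathbb P\big(regret(t)\le r_t\text{ for all }2\le t\le T\big)\le0.6.$$

*(b) For every $T$ and every algorithm, some parameter and deterministic sequence of menus satisfying Assumption 1′ give $\mathbb E R(T)\ge T/4$.*

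Part (a) shows that Lemma 7 of Kim et al. (2021) cannot hold for $\delta<0.2$, whichever algorithm is used. Their appendix already records a counterexample to a truncation lemma used in their analysis, and proposes modified selection probabilities. By part (a), no such modification restores the per-round statement. Part (b) shows that independence alone is not enough for Theorem 9.

## 5 Conclusion

With IID contexts, the optimal probability of losing more than $\Delta$ at round $t$ has order $d\kappa/(t\Delta^2)$. This one inequality gives the minimax cumulative regret and all margin rates up to constants. Our algorithm uses the contexts of unchosen arms to decide which rewards to collect and to supply a regularizer. A lower bound on their covariance does not improve the cumulative rates.

## A Proof of Lemma 5

If $d/\tau\ge m$, the trivial bound $m$ suffices. So assume $d/\tau<m$.

Fix $\theta\in[\tau,1)$ and put $A=\sqrt{md/\theta}$, so that $1\le d/\theta\le A$. We count the greedy steps whose score lies in $(\theta,2\theta]$. Cut $[m]$ into at most $m/A+1$ consecutive intervals of length at most $\lceil A\rceil$. Call a step $i$ in the interval $(p,p']$ a *crossing* if

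$$s(S_i,V_p)>2\theta\ge s(S_i,V_{i-1}).$$

**Crossings.** The function $F(V)=\mathbb P(s(S_1,V)>2\theta)$ is nonincreasing in $V$. Since $S_i$ is independent of $\mathcal F_{i-1}$,

$$\mathbb P(i\text{ is a crossing}\mid\mathcal F_{i-1})=F(V_p)-F(V_{i-1})\le F(V_p)-F(V_{p'}).$$

The right side telescopes over the intervals. Hence the expected number of crossings is at most $\lceil A\rceil\le2A$.

**Other steps.** In one interval, let $i_1<\dots<i_n$ be the greedy steps with score in $(\theta,2\theta]$ that are not crossings. Put $U_j=V_p+\sum_{r\le j}x_{i_r}x_{i_r}^\top$.

We have $U_{j-1}\preceq V_{i_j-1}$, so $x_{i_j}^\top U_{j-1}^{-1}x_{i_j}>\theta$. Since $i_j$ is not a crossing, we also have $x_{i_j}^\top V_p^{-1}x_{i_j}\le2\theta$. The matrix determinant lemma and the AM–GM inequality give

$$2^{\theta n}\le(1+\theta)^n\le\frac{\det U_n}{\det V_p}\le\Big(1+\frac{2\theta n}{d}\Big)^d.$$

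Thus $y=\theta n/d$ satisfies $2^y\le1+2y$, which forces $y<3$. All intervals together contain at most $(m/A+1)\,3d/\theta\le6A$ such steps.

The band $(\theta,2\theta]$ therefore contributes at most $8\sqrt{md/\theta}$ in expectation. Summing over $\theta=\tau,2\tau,4\tau,\ldots$ below $1$ proves the lemma, because $8/(1-2^{-1/2})<28$. ∎

## B Proof of Lemma 6

Condition on the history before epoch $k$. This fixes the map $\mathbf x\mapsto\mathbf x_{E_\ell}$. Write $m=m_\ell$, $b=b_{\ell,k}$, $\tau=\tau_\ell$, and

$$p(V)=\mathbb P_{\mathbf X}\big(s(\mathbf X_{E_\ell},V)>\tau\big).$$

Let $S_i$ be the union of the sets $\mathbf X(t)_{E_\ell}$ over block $i$. Let $V_i$ be the working matrix after that block, with $V_0=I$, and let $\mathcal F_i$ be the history at that time. These satisfy the hypotheses of Lemma 5. All scores are at most $1$ by Assumption 1.

Let $Q_i$ be the event that, in block $i$,

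- the largest key is in the second half,
- the second largest key is in the first half, and
- the largest score exceeds $\tau$.

Given $\mathcal F_{i-1}$, the ranks of the keys are uniform and independent of their order statistics. Hence

$$\mathbb P(Q_i\mid\mathcal F_{i-1})\ge\tfrac14\big(1-(1-p(V_{i-1}))^{2b}\big)\ge\tfrac15\,\mathbb I\big(p(V_{i-1})>1/b\big).$$

Since $p(V_{i-1})\ge p(V_m)$, it follows that $\mathbb P(Q_i)\ge\frac15\mathbb P(D_{\ell,k}^c)$.

On $Q_i$, level $\ell$ requests the round with the largest key. If the request is granted, step $i$ is greedy with score above $\tau$. Otherwise a coarser level requested the same round. The coarser levels make at most $\sum_{\ell'<\ell}m_{\ell'}\le m/63$ requests in the epoch. Lemma 5 and $m\tau\ge2^{20}d$ now give

$$
\frac m5\,\mathbb P(D_{\ell,k}^c)\le28\sqrt{md/\tau}+\frac m{63}\le0.044\,m. \tag{8}
$$

So $\mathbb P(D_{\ell,k}^c)\le0.22\le0.24$. ∎

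## C Proof of Lemma 7

**Independence.** For each round $t$, generate copies $\eta^{(0)}(t),\eta^{(1)}(t),\dots$ of the error vector, conditionally independent given $\mathbf X(t)$. Use copy $\ell$ if the round is granted to level $\ell$, and copy $0$ if it is not granted. The level is chosen before the reward is seen, so this does not change the law of the run.

Let $\mathcal G_\ell$ be generated by all menus, the test menu, all labels $U(t)$, and the copies $1,\dots,\ell-1$ in all rounds. Three facts hold:

- The sets $B_\ell$ and $E_\ell$ use only estimators of coarser levels.
- The keys of level $\ell$ use no rewards of level $\ell$.
- Whether a request is granted depends only on the requests of coarser levels.

By induction on $\ell$, the sets $\Psi_{\ell,j}$, the arms played in them, the matrices $W_{\ell,j}$, and the sets $B_\ell,E_\ell,J_\ell$ are $\mathcal G_\ell$-measurable. So is the accuracy of every coarser level. Given $\mathcal G_\ell$, the errors in the rounds granted to level $\ell$ are independent and $1$-sub-Gaussian.

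**Concentration.** Condition on $\mathcal G_\ell$, and suppose $n=|J_\ell|\ge1$. Then

$$
\bar\beta_\ell-\beta=\xi-\frac1n\sum_{j\in J_\ell}W_{\ell,j}^{-1}\beta,\qquad
\xi=\frac1n\sum_{j\in J_\ell}W_{\ell,j}^{-1}\sum_{t\in\Psi_{\ell,j}}X_{a_t}(t)\eta_{a_t}(t).
$$

Put $y=h_\ell/128$, so that accuracy means an error of at most $2y$. For $x\in\mathbf X_{B_\ell}$ and $j\in J_\ell$, Cauchy–Schwarz gives $|x^\top W_{\ell,j}^{-1}\beta|\le\sqrt{\tau_\ell}\le y$.

Let $Q=n^{-2}\sum_{j\in J_\ell}W_{\ell,j}^{-1}$. Then $\mathbb E[e^{u^\top\xi}\mid\mathcal G_\ell]\le e^{u^\top Qu/2}$ for all $u$. Also, $x^\top Qx\le\tau_\ell/n$ for $x\in\mathbf X_{B_\ell}$.

Set $z^2=ny^2/\tau_\ell=64\kappa n$. We bound the probability that $|x^\top\xi|>y$ for some $x\in\mathbf X_{B_\ell}$ in two ways.

- A union bound over the arms gives $2Ne^{-z^2/2}$.
- The event implies $\|Q^{-1/2}\xi\|_2>z$. A $\frac12$-net of the unit sphere, of size at most $5^d$, gives $5^de^{-z^2/8}$.

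Since $\min\{2N,5^d\}\le e^{2\kappa}$ and $\kappa\ge1$,

$$\mathbb P(\text{level }\ell\text{ is inaccurate}\mid\mathcal G_\ell)\le e^{2\kappa-8\kappa n}\le e^{-6n}.$$

The final bound $e^{-6n}$ also holds trivially for $n=0$. If all coarser levels are accurate, then $B_\ell\subseteq G_\ell$ by Lemma 4, so $n\ge M_{\ell,k}$. Taking expectations proves the lemma. ∎

## D Proof of Lemma 8

Let $f_{\ell,k}$ be the probability in the lemma, with $f_{0,k}=0$. We use induction on $\ell$, so that $f_{\ell-1,j}\le\frac9{64}\epsilon_{\ell,j}$ for all $j$.

Let $j_0=\log_2m_\ell$, the last epoch in which level $\ell$ is inactive. If $k\le j_0$, then $\epsilon_{\ell,k}\ge1$ and there is nothing to prove. Assume $k>j_0$.

Let $F_{j_0}$ be the sure event. For $j>j_0$, let $F_j$ be the event that, under the epoch-$j$ rule, at least one of the following occurs:

- a level below $\ell$ is inaccurate for $\mathbf X$;
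- $D_{\ell,j}$ holds and $s(\mathbf X_{E_\ell},W_{\ell,j})>\tau_\ell$.

By the definition of $D_{\ell,j}$, and because $\epsilon_{\ell,j_0}=1$,

$$
\mathbb P(F_j)\le\big(2+\tfrac9{64}\big)\epsilon_{\ell,j}\qquad(j\ge j_0). \tag{9}
$$

On $D_{\ell,j}\setminus F_j$ we have $G_\ell\subseteq E_\ell$ by Lemma 4, so epoch $j$ is counted in $M_{\ell,k}$ whenever $j<k$. Considering the last $j<k$ for which $F_j$ occurs gives

$$e^{-6M_{\ell,k}}\le\sum_{j=j_0}^{k-1}\mathbb I(F_j)\prod_{j<i<k}e^{-6\,\mathbb I(D_{\ell,i})}.$$

The event $F_j$ is determined by $\mathbf X$ and the history through epoch $j$. Given $\mathbf X$ and the history before epoch $i$, the $i$th factor has mean at most $0.24+e^{-6}<1/4$, by Lemma 6. Using $\epsilon_{\ell,j}=2^{k-j}\epsilon_{\ell,k}$, we obtain

$$\mathbb E\,e^{-6M_{\ell,k}}\le\big(2+\tfrac9{64}\big)\epsilon_{\ell,k}\sum_{j<k}2^{k-j}4^{-(k-1-j)}\le4\big(2+\tfrac9{64}\big)\epsilon_{\ell,k}.$$

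Lemma 7 now gives

$$f_{\ell,k}\le f_{\ell-1,k}+\mathbb E\,e^{-6M_{\ell,k}}\le\big(8+\tfrac{45}{64}\big)\epsilon_{\ell,k}\le9\epsilon_{\ell,k}.\qquad∎$$

## E Proof of Theorem 2

In the usual hypercube construction, the second best arm is nearly optimal, which loses powers of $\kappa$ under a margin condition. We instead use well-separated arms that are as hard to learn as a Gaussian parameter. The proof truncates a likelihood ratio, as in channel resolvability (Han and Verdú, 1993).

**Lemma 11.** *There is an absolute constant $c_1>0$ such that, for all $d,N\ge2$, there exist integers $p\in[c_1\kappa,d-1]$ and $K\in[2,N]$ and vectors $u_1,\dots,u_K\in\mathbb R^p$ with these properties.*

*(i) $\frac14\le\|u_i\|_2^2\le1$, and $(u_i-u_j)^\top u_i\ge\frac14$ for $j\ne i$.*

*(ii) Let $\rho>0$ and let $\iota$ be uniform on $[K]$. Any procedure that makes at most $c_1p^2/\rho^2$ adaptive measurements $\rho x^\top u_\iota+\mathcal N(0,1)$, with $\|x\|_2\le1$, identifies $\iota$ with probability at most $2/3$.*

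*Proof.* Let $\kappa_0$ be a large absolute constant, and take $c_1\le\min\{1/9,1/\kappa_0\}$.

If $\kappa\le\kappa_0$, use $p=1$ and $u_1=-u_2=1$. By Pinsker's inequality, $n$ measurements succeed with probability at most $\frac12+\frac12\rho\sqrt n\le\frac23$.

Otherwise let $p=\lfloor\kappa/2\rfloor$ and $K=\lceil e^{ap}\rceil\le N$, for a small absolute constant $a>0$. Draw the $u_i$ independently from $\gamma=\mathcal N(0,I_p/(2p))$, and let $\gamma_K$ be their empirical law. By Gaussian concentration and a union bound, with probability at least $3/4$ we have $\|u_i\|_2^2\in[\frac38,1]$ and $|u_i^\top u_j|\le\frac18$ for all $i\ne j$. This gives (i).

Positivity sets of polynomials of degree at most two have VC dimension at most $(p+1)^2$. The expected uniform deviation over a class of VC dimension $v$ is $O(\sqrt{v/K})$ (Vershynin, 2018, Theorem 8.3.23). We can therefore fix vectors satisfying (i) for which $\gamma_K$ and $\gamma$ differ by at most $\varepsilon=O(p/\sqrt K)$ on every such set.

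Now fix any procedure, which may depend on these vectors. Let $\mathbb E_0$ denote expectation when its measurements $(x_s,y_s)$ return pure noise. Define

$$L(u)=\exp\sum_s\Big(\rho y_sx_s^\top u-\tfrac12\rho^2(x_s^\top u)^2\Big),\qquad\bar L=\int L\,d\gamma,\qquad\Lambda=K^{1/4}.$$

Then $\mathbb E_0L(u)=\mathbb E_0\bar L=1$. If the output is $\widehat\iota$, the success probability is

$$\frac1K\mathbb E_0L(u_{\widehat\iota})\le\frac\Lambda K+\mathbb E_0\int(L-\Lambda\bar L)_+\,d\gamma_K=\frac\Lambda K+1-\mathbb E_0\int\min\{L,\Lambda\bar L\}\,d\gamma_K.$$

For every transcript, the superlevel sets of $L$ are positivity sets of quadratics. By the layer-cake formula, replacing $\gamma_K$ with $\gamma$ changes the last integral by at most $\varepsilon\Lambda\bar L$. So the success probability is at most

$$\frac\Lambda K+\varepsilon\Lambda+\mathbb P_\gamma\big(L(U)>\Lambda\bar L\big),$$

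where under $\mathbb P_\gamma$ the true vector is $U\sim\gamma$.

Under $\mathbb P_\gamma$ the posterior stays Gaussian with covariance at most $I_p/(2p)$. Each measurement thus adds at most $\rho^2/(4p)$ to the mutual information, so $\mathbb E_\gamma\log(L(U)/\bar L)\le c_1p/4$. The negative part of this logarithm has mean at most $\mathbb E_\gamma[\bar L/L(U)]=1$. Markov's inequality gives

$$\mathbb P_\gamma\big(L(U)>\Lambda\bar L\big)\le\frac{c_1p/4+1}{\log\Lambda}\le\frac{c_1}a+\frac4{ap}.$$

Also $\Lambda/K+\varepsilon\Lambda=O(pe^{-ap/4})$. Taking $\kappa_0$ large and $c_1\le a/4$ proves (ii). ∎

**The instances.** Split the first $d-1$ coordinates into $g=\lfloor(d-1)/p\rfloor\ge d/(4p)$ groups of size $p$, possibly leaving some unused. Let $\rho=8\Delta$, and draw $\iota_1,\dots,\iota_g$ independently and uniformly from $[K]$. Let $\beta$ equal $\rho u_{\iota_j}$ on group $j$, equal $1/2$ in coordinate $d$, and vanish elsewhere.

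For small $c$ we have $\rho\le1/4$ and $\|\beta\|_2^2\le g\rho^2+1/4\le1$. This norm bound is the only place where $\Delta\le c\sqrt{\kappa/d}$ is needed rather than $\Delta\le c$.

There are two kinds of menu.

- With probability $q$, the menu is *hard*. It contains $u_1,\dots,u_K$, placed in a uniformly chosen group, and $N-K$ zero vectors.
- Otherwise it is *easy*, and its first arm is $e_d$. For part (a), all other arms are zero. For part (b), they all equal $(\pm e_v-e_d)/\sqrt2$, with a uniform sign and a uniform $v\in[d-1]$.

Hard menus have gap at least $\rho/4=2\Delta$, and easy menus have gap at least $1/2$. All mean rewards lie in $[-1,1]$. In part (b), the easy menus alone give (2) with $\phi^2=1/(8d)$.

**The bound.** Let $n=c_1p^2/\rho^2$. Then $gn\ge c_1^2d\kappa/(256\Delta^2)\ge12qT$ for small $c$. Let $Z_j$ count the rounds up to $T$ whose played context is nonzero on group $j$.

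Fix $t\le T$ and a group $j$. We build a procedure for Lemma 11(ii). It draws the other indices itself and simulates the bandit for $t-1$ rounds. It makes a measurement whenever the played context touches group $j$, and it gives up rather than exceed $n$ measurements. It then presents the hard menu of group $j$ and outputs the chosen arm.

By Lemma 11, the algorithm is correct on that menu with probability at most $2/3+\mathbb P(Z_j>n)$. Averaging over $j$ and applying Markov's inequality,

$$
\mathbb P(regret(t)>\Delta)\ge q\Big(\frac13-\frac{\mathbb E\sum_jZ_j}{gn}\Big). \tag{10}
$$

Each context touches at most one group.

In part (a), $\mathbb E\sum_jZ_j\le qT$, so (10) is at least $q/6$.

In part (b), $\mathbb E\sum_jZ_j\le qT+2\mathbb E R(T)$. If $\mathbb E R(T)\ge qT/2$, we are done. Otherwise (10) is at least $q/6$ for every $t\le T$, and so $\mathbb E R(T)\ge q\Delta T/6$.

These bounds hold on average over the indices, and hence for some fixed choice of them. ∎

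## F Proof of Theorem 9

**Most menus are regular.** We first show that

$$\mathbb P(\mathbf X\text{ is not }k\text{-regular})\le2d\,2^{-k}. \tag{11}$$

We use a leave-one-out count, in the manner of Calafiore and Campi (2005). Consider $\mathbf X$ together with the $2^k-1$ menus before epoch $k$. Let their contexts span a space of dimension $r$; the case $r=0$ is trivial. Let $\Sigma$ be their D-optimal design matrix. By Kiefer and Wolfowitz (1960), all these contexts satisfy $x^\top\Sigma^{-1}x\le r$.

At most $2r$ menus carry design weight above $1/(2r)$. Take any other menu, and let $A$ be its contribution to $\Sigma$. Then $\operatorname{tr}(\Sigma^{-1}A)\le1/2$, so $\det(\Sigma-A)\ge\frac12\det\Sigma$. The remaining menus therefore span the same space, and their D-optimal matrix $\Sigma'$ satisfies $\det\Sigma'\ge\frac12\det\Sigma$.

For a context $x$ in the omitted menu, $(r\Sigma'+xx^\top)/(r+1)$ is a feasible design matrix for the full collection. Hence

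$$\det\Sigma\ge\Big(\frac r{r+1}\Big)^r\Big(1+\frac{x^\top\Sigma'^{-1}x}{r}\Big)\det\Sigma'\ge\frac1{2e}\Big(1+\frac{x^\top\Sigma'^{-1}x}{r}\Big)\det\Sigma.$$

So $x^\top\Sigma'^{-1}x\le5d$. At most $2d$ of the $2^k$ menus are thus irregular with respect to the others, and exchangeability gives (11).

**Changes to the lemmas.** Lemmas 4 and 5 are unchanged. Note that $m_\ell\ge2^{38}d\log(2d)$ for every $\ell$.

In Lemma 6, irregular menus have score zero, also in the definition of $D_{\ell,k}$. Scores may now be as large as $5d$. If $n$ greedy steps have score above $1$, the determinant comparison of Appendix A, started from $\Sigma_k$, gives $2^n\le(1+5n)^d$. Thus $n\le9d\log(2d)\le m_\ell/1000$. Adding this term to (8) leaves the failure probability below $0.24$.

In Lemma 7, count in $M_{\ell,k}$ only the epochs $j$ for which $\mathbf X$ is $j$-regular. The independence argument still holds, because $\Sigma_j$ depends only on contexts. Assumption 1′ gives $\beta^\top\Sigma_j\beta\le1$. Since $W_{\ell,j}\succeq\Sigma_j$, the bias satisfies

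$$|x^\top W_{\ell,j}^{-1}\Sigma_j\beta|\le\sqrt{\tau_\ell}\,\sqrt{\beta^\top\Sigma_j\beta}\le\sqrt{\tau_\ell}.$$

The concentration argument applies on the range of $Q$.

In Lemma 8, add to $F_j$ the event that $\mathbf X$ is not $j$-regular. By (11), this adds at most $\epsilon_{\ell,j}/64$ to (9). The final constant becomes $8+49/64$, which is still below $9$.

**Conclusion.** Inequality (7) therefore holds as before. If $\ell\ge2$ there, then $m_\ell=O(d\kappa/\Delta^2)$. If $\ell=1$, then $m_1=O(d\kappa+d\log(2d))$. Since we may assume $\Delta<2$, this proves the tail bound.

Integrating over $\Delta\in(0,2)$ and summing over $t$ gives, for $T\ge d$,

$$\mathbb E R(T)=O\Big(\sqrt{d\kappa T}+d\log(2d)\big(1+\log(T/d)\big)\Big).$$

For $T\ge d\log^4(2d)$, the second term is $O(\sqrt{dT})$. We also have $R(T)\le2T$. The matching lower bound is Theorem 2(b) with $q=1/2$ and $\Delta=c\min\{1,\sqrt{d\kappa/T}\}$. ∎

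## G Proof of Proposition 10

**(a)** Choose $t_0\ge1$ with $r_t<1/4$ for all $t>t_0$, and put $\rho=1/(20\sqrt{t_0})$. Choose $t_1\ge t_0$ with $r_t<2\rho$ for all $t>t_1$.

Let $\beta=(1/2,\pm\rho)$ with a uniform sign. The menu is $(e_2,-e_2)$ with probability $q$ and $(e_1,e_2)$ otherwise. Choose $q\le1/2$ and $T$ so that the first round $t_*$ with menu $(e_2,-e_2)$ lies in $(t_1,T]$ with probability at least $0.95$. Condition (2) holds with $\phi^2=1/4$.

Suppose that $t_*\in(t_1,T]$ and that $regret(t)\le r_t$ for all $2\le t\le T$. Then the algorithm plays $e_1$ in every round $t_0<t<t_*$, and it identifies the sign at round $t_*$. It has therefore identified the sign from at most $t_0$ informative rewards. By Pinsker's inequality, this has probability at most $\frac12+\frac12\rho\sqrt{t_0}=0.525$. For one of the two signs, the event in the statement thus has probability at most $0.575$.

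**(b)** We use the zooming idea of Li et al. (2019). Draw independent uniform signs $\varsigma_1,\dots,\varsigma_T$, and put $\theta_t=\sum_{j\le t}\varsigma_j4^{-j}$. Let

$$\beta=(\theta_T,1),\qquad X_1(t)=-X_2(t)=\tfrac12 4^t\,(1,-\theta_{t-1}).$$

The mean of arm 1 has sign $\varsigma_t$ and absolute value in $[1/3,2/3]$.

The menus through round $t$ do not depend on $\varsigma_t$. Flipping $\varsigma_t$ changes each mean in round $s<t$ by $4^{s-t}$. The Kullback–Leibler divergence between the two histories is therefore at most $\frac12\sum_{j\ge1}16^{-j}=1/30$. By Pinsker's inequality, the algorithm errs at round $t$ with probability at least $0.43$. Each error costs at least $2/3$, so $\mathbb E R(T)\ge T/4$ for some choice of signs. ∎

## H Limitations

1. The constants are very large and have not been optimized, and `RCS` discards the rewards of rounds that no level requests. It establishes rates, and we make no claim about its practical performance.
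2. Assumption 3 is stronger than the independent contexts and martingale errors of Kim et al. (2021). Identical distribution of the contexts cannot be dropped, by Li et al. (2019) and Proposition 10(b).
3. We do not determine the minimax rate under Assumption 1 for $T<d^2$, or whether the term $\log(2d)$ in Theorem 9 is necessary. Our upper and lower bounds under a fixed gap differ by a logarithmic factor.
4. `RCS` enumerates the arms and is not a Thompson sampler. Whether a posterior sampling rule can satisfy (1) remains open.
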